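\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hL}{\hat{L}}
\newcommand{\hN}{\hat{N}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\tpi}{\tilde{\pi}}

\title{Fast Rates at Almost Every Price:\\ The Spectrum of Regrets for Contextual Newsvendor and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Newsvendor who learns from $n$ samples can guarantee regret of order $1/\sqrt n$. Faster rates have been obtained by assuming that demand behaves well near the critical quantile and, when there are contexts, usually that the policy class is correctly specified. This paper removes both assumptions at the expense of a small set of critical quantiles. For policy classes of dimension $d$ and arbitrary distributions, the minimax measure of the quantiles at which regret exceeds $r$ is $\Theta(d^2/(n^2r^3))$, for $r$ between the orders $(d/n)^{2/3}$ and $\sqrt{d/n}$. The optimal rate at a typical quantile is therefore $(d/n)^{2/3}$. Up to logarithms, the upper bounds hold for every contextual stochastic program with bounded vector actions and a Lipschitz loss, convex or not, with unit prices in the role of the quantile. Our algorithms splice two policies from the class. Leaving the class is necessary: any algorithm that stays inside it, such as Sample Average Approximation, can be held to $\sqrt{d/n}$ on a constant fraction of quantiles. Finally, we measure each part of the spectrum of Chen and Ma. For a fixed distribution, the quantiles at which regret decays no faster than $n^{-\frac{\beta+2}{2\beta+2}}$ have minimax Hausdorff dimension exactly $\frac1{\beta+1}$ without contexts and $\min\{1,\frac2\beta\}$ with contexts.

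\textbf{Keywords}: contextual optimization, Newsvendor, misspecification, fast rates, smoothed analysis
\end{abstract}

\section{Introduction}

In contextual decision-making, one sees a context $X$, takes an action $a$, and pays a loss that depends on an uncertain outcome $Z$. A \textit{policy} maps contexts to actions. The distribution $P$ of $(X,Z)$ is unknown, and an algorithm must build a policy from $n$ IID samples. Its \textit{regret} is the expected loss of that policy minus the smallest expected loss in a benchmark class $\Pi$.

In operational problems, part of the loss is linear in the action, with coefficients given by known unit prices. The Newsvendor problem is the basic example. With critical quantile $q$, the loss from stocking $a$ against demand $Z$ is
$$q(Z-a)^++(1-q)(a-Z)^+=(a-Z)^+-qa+qZ.$$
The last term does not involve the action, so $q$ acts as a price.

\citet{CM} ask which Newsvendor instances are hard to learn. Without contexts, they prove that regret is of order $n^{-\frac{\beta+2}{2\beta+2}}$ when demand is $(\beta,\gamma,\zeta)$-clustered around its $q$-quantile, which gives every rate between $1/n$ and $1/\sqrt n$. Clustering is a condition on the distribution and the price together, and their hard distributions are built after $q$ is fixed. We reverse this order: \textit{at how many prices can one distribution be hard?}

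With contexts, one might expect the answer to be all of them. A misspecified class can contain very different policies that are nearly tied at every price, and choosing between them costs order $1/\sqrt n$. We show that such ties can be exploited, and that no distribution is hard at many prices.

\subsection{Existing and New Results}

We allow actions and prices in $[0,1]^k$, with Newsvendor being the case $k=1$. Our algorithms use one operation on policies.

\begin{definition}
Given policies $\pi,\pi'$ and a coordinate $i$, let $S=\{x:\pi_i(x)>\pi'_i(x)\}$. Their \textit{lower splice} follows $\pi'$ on $S$ and $\pi$ elsewhere. Their \textit{upper splice} follows $\pi$ on $S$ and $\pi'$ elsewhere. We write $\Pi_2\supseteq\Pi$ for the set of all splices of two policies from $\Pi$.
\end{definition}

For $k=1$ the splices are the pointwise minimum $\pi\wedge\pi'$ and maximum $\pi\vee\pi'$. At each context a splice takes an action prescribed by a policy in $\Pi$, so it respects feasibility and integrality constraints on that action.

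\begin{definition}
Fix a distribution, an algorithm, and $\beta\in(0,\infty)$. A price is \textit{$\beta$-slow} if the expected regret $r_n$ at that price satisfies $\limsup_{n\to\infty}n^{\frac{\beta+2}{2\beta+2}}r_n>0$.
\end{definition}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
& No contexts & Classes of dimension $d$\\
\hline
Regret at the worst $q$ & $\Theta(n^{-1/2})$, known & $\Theta(\sqrt{d/n})$, known\\
\hline
Measure of $\{q:\text{regret}>r\}$ & $\tilde O(1/(nr))$ (Thm.~\ref{thm:hp}) & $\Theta(d^2/(n^2r^3))$ (Thms.~\ref{thm:exp}, \ref{thm:low})\\
\hline
Average of $(\text{regret})^+$ over $q$ & $\tilde O(1/n)$ (Thm.~\ref{thm:hp}) & $\Theta((d/n)^{2/3})$ (Thms.~\ref{thm:exp}, \ref{thm:low})\\
\hline
The same, with output in $\Pi$ & $\tilde O(1/n)$ (Thm.~\ref{thm:hp}) & $\Omega(\sqrt{d/n})$ (Thm.~\ref{thm:proper})\\
\hline
Dimension of the $\beta$-slow set & $\frac1{\beta+1}$ (Cor.~\ref{cor:dim}, Thm.~\ref{thm:fixed}) & $\min\{1,\frac2\beta\}$ (Cor.~\ref{cor:dim}, Thm.~\ref{thm:fixed})\\
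\hline
\end{tabular}
\caption{Minimax guarantees for Newsvendor with orders in $[0,1]$, over all distributions. The lower bound in the second row holds for $r$ between the orders $(d/n)^{2/3}$ and $\sqrt{d/n}$. The notation $\tilde O$ hides logarithms.}
\label{tab}
\end{table}

Our main result is Theorem~\ref{thm:hp}. For any Lipschitz loss, any class of dimension $d$, and any distribution, a two-step variant of Sample Average Approximation (SAA) has regret at most $r$ at all prices outside a set of measure $\tilde O(k^2d^2/(n^2r^3))$. This holds for all $r$ at once. In particular, regret is $\tilde O(n^{-2/3})$ at almost every price. After rescaling, the theorem covers multi-product Newsvendor with substitution or transshipment, and contextual linear optimization over any bounded feasible set.

Table~\ref{tab} summarizes the Newsvendor case, where we also remove the logarithms and prove matching lower bounds. At a fixed price, rates of order $n^{-1/2}$ are the standard distribution-free guarantee in data-driven inventory \citep{LRS,BR,XMX}. Known conditions for faster rates include clustering \citep{CM} and margin conditions combined with correct specification \citep{Tsy,MN,HKM}. Some concession is unavoidable. In classification with fixed costs, $\sqrt{d/n}$ is optimal when the best classifier has constant error \citep[see][]{MQZ}, and in general the exponent $1/2$ cannot be improved even for distributions that do not change with $n$ \citep{HM}. We are not aware of an earlier guarantee with a better exponent, at almost every price, for arbitrary distributions and misspecified classes.

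\paragraph{Technical highlights.}
A good policy for a higher price should order more. Suppose that good policies for two prices violate this on many contexts. Exchanging their actions on those contexts lowers the sum of their losses by an amount that does not depend on the outcomes at all. If the amount is large, then at one of the two prices a splice beats every policy in $\Pi$. Hence, among the prices where this does not happen, good policies are nearly ordered context by context. A tie between distant policies then forces the average order to rise before the next such price. The average order lies in $[0,1]$, which limits the number of hard prices.

To remove logarithms, we compare each quantile with others at all distances, using polynomially decaying weights. This produces an artificial margin that localizes the empirical process. Our dimension lower bounds use random Cantor sets whose possible positions overlap, so that an algorithm gains little by guessing that its price is exceptional.

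\paragraph{High-level takeaway.}
At a typical price, the worst-case rate under misspecification is no worse than under correct specification, since the matching lower bound uses a correctly specified class. The reason is that crossings between fitted quantile curves can be turned into savings.

\subsection{Further Related Work}

\paragraph{Improper learning.}
Our two-step scheme is modeled on the star algorithm for squared loss \citep{Aud} and on \citet{BZ}, which is closest in spirit. They obtain fast misspecified classification rates by abstaining where near-optimal classifiers disagree, when abstention is cheaper than guessing. We have no additional action, and our savings come from the difference between two prices. Our penalty is a form of variance penalization \citep{MP}, and our analysis of the first step is a standard localization \citep{Kol}.

\paragraph{Learning for many losses.}
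Omniprediction seeks one predictor that is good for all costs, and achieves $\tilde O(\sqrt{d/n})$ at the worst cost \citep{OKK,GT}. The direct method of \citet{GT} merges empirical minimizers for different costs by examining where they conflict, as our Section~\ref{sec:exp} does. \citet{LLR} obtain cumulative regret of order $T^{1/3}$ for mixable proper losses. Those losses are curved mixtures over costs, whereas we bound regret at individual prices against a separate best policy for each. That sorting crossing quantile curves improves them is due to \citet{CFG}.

\paragraph{Generic prices.}
Random linear terms are known to isolate the optimum of a finite-dimensional problem \citep{BV,DIL}, and we use the smoothed model of \citet{BV}. Local geometry in turn determines the rate of SAA for linear objectives \citep{YY}. The rate $\tilde O(1/n)$ without contexts is to be expected from this work. With contexts, $k$ prices cannot isolate an optimal policy, as the example in Theorem~\ref{thm:proper} shows.

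\section{Preliminaries}

Actions lie in an arbitrary set $A\subseteq[0,1]^k$, and we use the norm $\|a\|^2=\frac1k\sum_ia_i^2$. The base loss satisfies $|\ell(a,z)-\ell(a',z)|\le\|a-a'\|$. Subtracting $\ell(a_0,z)$ for a fixed $a_0$ changes no regret, so we may assume that $\ell$ is bounded. We write $Pf$ for the integral of $f(X,Z)$, $P_nf$ for its sample average, and $\bE$ for expectation over the samples. At price $c\in[0,1]^k$, the loss and regret of a policy $g$ are
$$L_c(g)=P\Big[\ell(g(X),Z)-\tfrac1k\langle c,g(X)\rangle\Big],\qquad R_c(g)=L_c(g)-\inf_{\pi\in\Pi}L_c(\pi).$$
Let $\hL_c$ be the sample version of $L_c$. Regret is at most 2. It is nonnegative on $\Pi$, but may be negative on $\Pi_2$. Algorithms know $c$ and are Borel functions of $c$, the samples, and possibly a random seed. The letter $K$ denotes universal constants that may change between occurrences.

For Newsvendor we take $k=1$, $A=[0,1]$, $Z\ge0$, $\ell(a,z)=(a-z)^+$ and $c=q$. Then
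\begin{align}\label{eqn:levels}
(a-z)^+-qa=\int_0^1\bI(a>s)\,\big(\bI(z\le s)-q\big)\,ds.
\end{align}

Let $g^-,g^+$ be the lower and upper splices of $\pi,\pi'$ in coordinate $i$. At each context they take the same two actions as $\pi,\pi'$, and $g^+_i=\pi'_i+(\pi_i-\pi'_i)^+$. Therefore, for $c'=c+t\be_i$,
\begin{align}\label{eqn:exchange}
L_c(g^-)+L_{c'}(g^+)=L_c(\pi)+L_{c'}(\pi')-\frac tk\,P(\pi_i-\pi'_i)^+.
\end{align}

\paragraph{Assumptions on policy classes.}
To avoid measurability issues we take $\Pi$ to be countable, for example by using rational parameters. We say that $\Pi$ has \textit{dimension} $d\ge1$ if, for any $m$ contexts and any $\eps\in(0,1]$, the class $\Pi_2$ can be split into at most $(em/\eps)^d$ groups such that policies in one group are within $\eps$ of each other at all $m$ contexts.

A class of constant policies has dimension $k$, and a finite class has dimension $1+\log(2k|\Pi|^2)$. For $k=1$, the \textit{pseudo-dimension} of $\Pi$ is the VC dimension of the sets $\{(x,s):\pi(x)>s\}$. Pseudo-dimension $p$ implies dimension $2p+1$, by rounding actions to multiples of $\eps$ and applying Sauer's lemma. This includes linear rules, trees and ReLU networks of bounded size, clipped to $[0,1]$. We make no assumption on $P$.

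\paragraph{Deviation bounds.}
We use two consequences of standard inequalities, both proved in Appendix~\ref{apx}. For a large universal constant $K_0$ and $\delta\in(0,1)$, let
$$\kappa=K_0\frac{d\log(en)+\log(k/\delta)}n,\qquad N(g,g')=\sqrt{\kappa P\|g-g'\|^2},\qquad \hN(g,g')=\sqrt{\kappa P_n\|g-g'\|^2}.$$
Note that $N$ satisfies the triangle inequality.

\begin{lemma}\label{lem:dev}
If $\Pi$ has dimension $d$ and $\kappa\le1$, then with probability at least $1-\delta$, for all $c$ and all $g,g'\in\Pi_2$,
$$\big|(\hL_c-L_c)(g)-(\hL_c-L_c)(g')\big|\le\hN(g,g')+\kappa,\qquad|\hN(g,g')-N(g,g')|\le\kappa.$$
\end{lemma}

\begin{lemma}\label{lem:local}
Let $C$ range over a countable class of sets with VC dimension at most $d$, where $d\ge1$. Fix a function $|\xi|\le1$, a set $E$ with $P(E)=p$, and $\lambda\in(0,1]$. For $m$ samples,
\begin{align*}
\bE\sup_C\,(P-P_m)(\xi\bI_{C\cap E})&\le K\Big(\sqrt{pd/m}+d/m\Big),\\
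\bE\sup_C\,\big[(P-P_m)(\xi\bI_{C\cap E})-\lambda P(C\cap E)\big]&\le\frac{Kd}{m\lambda}\Big(1+\big(pm\lambda^2/d\big)^{1/8}\Big).
\end{align*}
\end{lemma}

\section{High-probability Upper Bounds}

We begin with general losses and vector actions. At price $c$, \textit{spliced SAA} computes
$$\hpi_c\in\arg\min_{\pi\in\Pi}\hL_c(\pi),\qquad\tpi_c\in\arg\min_{g\in\Pi_2}\Big\{\hL_c(g)+\hN(g,\hpi_c)\Big\},$$
and returns $\tpi_c$. Each minimization only needs to be solved to within $\kappa$.

\begin{theorem}\label{thm:hp}
Fix a class $\Pi$ of dimension $d$, and $n,\delta$ with $\kappa\le1$. For every distribution $P$ there is a non-random function $\rho:[0,1]^k\to[0,14\sqrt\kappa]$ such that, with probability at least $1-\delta$,
$$R_c(\tpi_c)\le\rho(c)\qquad\text{for all }c\in[0,1]^k.$$
If the coordinates of $c$ are drawn independently with densities at most $\phi$, then for all $r>0$,
$$\Pr_c[\rho(c)>r]\le\frac{K\phi k^2\kappa^2}{r^3},\qquad\text{and hence}\qquad\bE_c[\rho(c)]\le K\phi^{1/3}(k\kappa)^{2/3}.$$
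If $\Pi$ consists of constant policies, then $\Pr_c[\rho(c)>r]\le K\phi k^2\kappa/r$, and the regret bound also holds for the SAA policy $\hpi_c$.
\end{theorem}

The case $\phi=1$ bounds the Lebesgue measure of the exceptional prices. The algorithm does not depend on $r$, on $\phi$, or on how the price is drawn. Since $\rho\le14\sqrt\kappa$, it also retains the usual $\tilde O(\sqrt{d/n})$ guarantee at every price.

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Call $\pi,\sigma\in\Pi$ \textit{tied at $c$} if $R_c(\pi)+R_c(\sigma)\le2N(\pi,\sigma)$. Let
$$w(c)=\sup\big(\{\kappa\}\cup\{N(\pi,\sigma):\pi,\sigma\text{ are tied at }c\}\big)\in[\kappa,\sqrt\kappa].$$
By this definition,
\begin{align}\label{eqn:growth}
2N(\pi,\sigma)\le\max\{2w(c),\,R_c(\pi)+R_c(\sigma)\}\qquad\forall\pi,\sigma\in\Pi.
\end{align}
Call $c$ \textit{repairable} if some $\pi\in\Pi$ and $g\in\Pi_2$ satisfy
\begin{align}\label{eqn:repair}
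R_c(g)+2N(g,\pi)+R_c(\pi)+14w(c)\le0.
\end{align}
Set $\rho(c)=0$ if $c$ is repairable, and $\rho(c)=14w(c)$ otherwise. This is a Borel function because $\Pi$ is countable.

\paragraph{Bounding the regret by $\rho$.}
Work on the event of Lemma~\ref{lem:dev}, and drop $c$ from the notation. Choose $\pi^*\in\Pi$ with $R(\pi^*)\le\kappa$. Since $\hL(\hpi)\le\hL(\pi^*)+\kappa$, the lemma gives $R(\hpi)\le N(\hpi,\pi^*)+4\kappa$. Then~\eqref{eqn:growth} gives $N(\hpi,\pi^*)\le\max\{w,5\kappa\}$, so $R(\hpi)\le9w$.

For any $g\in\Pi_2$, we have
\begin{align*}
L(\tpi)-L(\hpi)&\le\hL(\tpi)-\hL(\hpi)+\hN(\tpi,\hpi)+\kappa\\
&\le\hL(g)-\hL(\hpi)+\hN(g,\hpi)+2\kappa\\
&\le L(g)-L(\hpi)+2N(g,\hpi)+5\kappa,
\end{align*}
where the middle inequality is the definition of $\tpi$ and the others use Lemma~\ref{lem:dev}. Taking $g=\hpi$ gives $R(\tpi)\le14w$. Moreover, \eqref{eqn:growth} gives $2N(\pi,\hpi)\le R(\pi)+9w$ for every $\pi\in\Pi$. By the triangle inequality, $R(\tpi)$ is therefore at most the left-hand side of~\eqref{eqn:repair}, for all $\pi$ and $g$. This proves $R_c(\tpi_c)\le\rho(c)$.

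For constant policies, $\Pi_2=\Pi$ and no price is repairable, so also $R_c(\hpi_c)\le9w(c)\le\rho(c)$.

\paragraph{Comparing two hard prices.}
Fix $\eps\ge\kappa$, and let $H_\eps$ be the set of non-repairable prices with $\eps<w(c)\le2\eps$. Put $h=\eps^2/\kappa$ in general, and $h=\eps/\sqrt\kappa$ for constant policies.

Each $c\in H_\eps$ has a tied pair $\pi,\sigma$ with $\eps<N(\pi,\sigma)\le2\eps$. Some coordinate $i$ then has $P(\pi_i-\sigma_i)^2>\eps^2/\kappa$. Since $|\pi_i-\sigma_i|\le1$, in both cases we obtain
\begin{align}\label{eqn:witness}
R_c(\pi)\le4\eps,\qquad R_c(\sigma)\le4\eps,\qquad P|\pi_i-\sigma_i|>h.
\end{align}
Let $H_{\eps,i}$ be the set of $c\in H_\eps$ for which some pair in $\Pi$ satisfies~\eqref{eqn:witness} in coordinate $i$. For each such $c$, fix one pair, call its members the \textit{witnesses} of $c$, and set $M(c)=\frac12P(\pi_i+\sigma_i)\in[0,1]$.

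Suppose that $c$ and $c'=c+t\be_i$ both lie in $H_{\eps,i}$, with $t>0$. Let $\pi$ be either witness of $c$, and $\pi'$ either witness of $c'$. Write $\mu=P(\pi'_i-\pi_i)$ and $I=P(\pi_i-\pi'_i)^+$. We have
$$0\le R_c(\pi')=R_c(\pi)+L_{c'}(\pi')-L_{c'}(\pi)+\frac{t\mu}k\le8\eps+\frac{t\mu}k.$$
In particular $12\eps+t\mu/k\ge4\eps\ge2w(c)$, so~\eqref{eqn:growth} gives
\begin{align}\label{eqn:close}
2N(\pi,\pi')\le12\eps+t\mu/k.
\end{align}

Let $g^-,g^+$ be the splices of $\pi,\pi'$ in coordinate $i$. Both $N(g^-,\pi)$ and $N(g^+,\pi')$ are at most $N(\pi,\pi')$. Inequality~\eqref{eqn:repair} fails for $(c,g^-,\pi)$ and for $(c',g^+,\pi')$. Adding these two failures and using~\eqref{eqn:exchange}, we derive
$$0<2R_c(\pi)+2R_{c'}(\pi')-\frac{tI}k+4N(\pi,\pi')+56\eps\le96\eps+\frac{2t\mu}k-\frac{tI}k,$$
where the second inequality applies~\eqref{eqn:witness} and~\eqref{eqn:close}. Hence $I\le2\mu+96k\eps/t$, and
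$$P|\pi_i-\pi'_i|=\mu+2I\le5\mu+\frac{192k\eps}t.$$

Now assume $t\ge t_0:=768k\eps/h$, so that the last term is at most $h/4$. Applying the bound to both witnesses $\pi,\sigma$ of $c$ gives
$$h<P|\pi_i-\sigma_i|\le P|\pi_i-\pi'_i|+P|\sigma_i-\pi'_i|\le10\big(P\pi'_i-M(c)\big)+\frac h2.$$
Averaging over the two witnesses $\pi'$ of $c'$, we conclude that $M(c')-M(c)>h/20$.

\paragraph{Counting hard prices.}
We have $M\in[0,1]$, and $h<1$ whenever $H_\eps$ is nonempty. So any line parallel to $\be_i$ contains at most $21/h$ points of $H_{\eps,i}$ with pairwise distances at least $t_0$. Taking a maximal such set of points,
\begin{align}\label{eqn:cover}
\text{the part of $H_{\eps,i}$ on the line is covered by at most $21/h$ intervals of length $1536k\eps/h$.}
\end{align}
Conditioning on all coordinates except $c_i$, and then summing over $i$, gives $\Pr_c[H_\eps]\le K\phi k^2\eps/h^2$. Here $\eps/h^2$ equals $\kappa^2/\eps^3$ in general, and $\kappa/\eps$ for constant policies.

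For $r\ge14\kappa$, the set $\{\rho>r\}$ is the union of $H_\eps$ over $\eps=2^jr/14$, $j\ge0$. Summing a geometric series proves both tail bounds. For $r<14\kappa$ they are trivial when $K\ge14^3$. Integrating $\min\{1,K\phi k^2\kappa^2/r^3\}$ over $r$ gives the bound on $\bE_c[\rho(c)]$.
\end{proof}

We next fix the distribution and let $n$ grow.

\begin{corollary}\label{cor:dim}
Fix any distribution and any class of finite dimension. Round $n$ down to a power of 2 and run spliced SAA with $\delta=1/n$.
\begin{enumerate}
\item At almost every price, the expected regret is at most $O(n^{-2/3}\log^{4/3}n)$. For constant policies it is $O(n^{-1}\log^3n)$.
\item If $k=1$, then the $\beta$-slow prices have Hausdorff dimension at most $\min\{1,2/\beta\}$. For constant policies their dimension is at most $1/(\beta+1)$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
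Let $n$ range over large powers of 2, and let $\rho_n$ be the function from Theorem~\ref{thm:hp}. The expected regret is at most $\rho_n(c)+2/n$, and $\kappa=O(n^{-1}\log n)$. In part 1, the set on which $\rho_n$ exceeds the stated rate has measure $O(\log^{-2}n)$. This is summable over powers of 2, so the Borel--Cantelli lemma applies.

For part 2, let $\alpha=\frac{\beta+2}{2\beta+2}<1$ and $r_n=n^{-\alpha}/\log n$, which eventually exceeds $14\kappa$. A $\beta$-slow price lies in $\{\rho_n>r_n\}$ for infinitely many $n$. Fix $\gamma\in(0,1]$. By~\eqref{eqn:cover}, this set is covered by intervals whose lengths, raised to the power $\gamma$, sum to at most $K\sum_\eps h^{-1}(\eps/h)^\gamma$, where $\eps$ ranges over $2^jr_n/14$. This is at most
$$K\kappa^{1+\gamma}r_n^{-2-\gamma}\ \text{ in general},\qquad K\kappa^{(1+\gamma)/2}r_n^{-1}\ \text{ for constant policies}.$$
The first expression is summable over powers of 2 if $\alpha<\frac{1+\gamma}{2+\gamma}$, that is, if $\gamma>2/\beta$. The second is summable if $\gamma>2\alpha-1=\frac1{\beta+1}$. In either case the $\beta$-slow prices have zero $\gamma$-dimensional Hausdorff measure.
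\end{proof}

\section{Expectation Upper Bounds}\label{sec:exp}

For Newsvendor we now remove the logarithms, using an algorithm that only solves ordinary SAA problems over $\Pi$. It has a spacing parameter $\Delta\in(0,1]$, and splits the data into three parts of size $m=\lfloor n/3\rfloor$. At quantile $q$ it proceeds as follows.
\begin{enumerate}
\item For each $u$ in the grid $(q+\Delta\mathbb Z)\cap[0,1]$, compute SAA policies $\pi^1_u$ and $\pi^2_u$ for quantile $u$ on the first and second parts. Use the same rule on both parts, with accuracy $1/n$.
\item Form the candidates $g_{q,u}=\pi^1_q\wedge\pi^2_u$ for $u>q$, $g_{q,u}=\pi^1_q\vee\pi^2_u$ for $u<q$, and $g_{q,q}=\pi^1_q$.
\item Score each candidate on the third part by $\hat S(q,u)=\hL_v(\pi^1_q)-\hL_v(g_{q,u})$, at the shifted quantile $v=(3q+u)/4$. Return a candidate $\pi^\Delta_q$ with the highest score.
\end{enumerate}

\begin{theorem}\label{thm:exp}
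Let $\Pi$ have pseudo-dimension at most $d$, where $d\ge1$ and $n\ge3d$. For any distribution, and any $J$ distinct quantiles $q_1,\ldots,q_J$ whose differences are multiples of $\Delta$,
\begin{align}\label{eqn:master}
\frac1J\sum_{j=1}^J\bE[R_{q_j}(\pi^\Delta_{q_j})]\le K_1\left(\sqrt{\frac d{nJ}}+\frac d{n\Delta}\right),
\end{align}
where $K_1$ is universal. Consequently:
\begin{enumerate}
\item With $\Delta=(d/n)^{1/3}$, we have $\int_0^1\big(\bE[R_q(\pi^\Delta_q)]\big)^+dq\le K(d/n)^{2/3}$.
\item For $r>0$ and $\Delta=\min\{1,2K_1d/(nr)\}$, the set $\{q:\bE[R_q(\pi^\Delta_q)]>r\}$ has measure at most $Kd^2/(n^2r^3)$.
\end{enumerate}
\end{theorem}

The first term in~\eqref{eqn:master} is the classical bound with $nJ$ samples in place of $n$. The quantiles may be chosen after the distribution, so negative regret elsewhere cannot hide large regret at the chosen quantiles. For linear policies, part 1 requires $O((n/d)^{1/3})$ quantile regressions.

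\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Order the quantiles as $q_1<\cdots<q_J$, and abbreviate $\pi^1_{q_j},\pi^2_{q_j}$ to $\pi^1_j,\pi^2_j$. Note that $J\le2/\Delta$.

\paragraph{The cost of selection.}
Condition on the first two parts. Let $S(q,u)$ be the population version of the score, and put $\lambda_u=|u-q|/4$ and $D_u=P|\pi^1_q-g_{q,u}|$. The shift from $q$ to $v$ gives
$$L_q(\pi^1_q)-L_q(g_{q,u})=S(q,u)+\lambda_uD_u.$$
By~\eqref{eqn:levels}, $\hat S(q,u)$ averages $m$ IID terms that are bounded by 1 in absolute value and have second moment at most $D_u$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\bE\exp\Big(m\lambda_u\big(\hat S(q,u)-S(q,u)-\lambda_uD_u\big)\Big)\le1.$$
Let $W=\max_u(\hat S(q,u)-S(q,u)-\lambda_uD_u)\ge0$. A union bound gives $\Pr[W>y]\le2\sum_{j\ge1}e^{-mj\Delta y/4}$, so $\bE[W]\le8/(m\Delta)$. The returned candidate improves on $\pi^1_q$ by at least $\max_u\hat S(q,u)-W$. By Jensen's inequality,
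\begin{align}\label{eqn:select}
\bE[R_q(\pi^\Delta_q)]\le\bE[R_q(\pi^1_q)]-\bE\big[\max_uS(q,u)\big]+\frac8{m\Delta}.
\end{align}

\paragraph{The gain from crossings.}
Define $G_v(\pi,\pi')=L_v(\pi)-L_v(\pi\wedge\pi')=L_v(\pi\vee\pi')-L_v(\pi')$. This is affine in $v$ with slope $-P(\pi-\pi')^+$. For $q<u$,
$$S(q,u)=G_{(3q+u)/4}(\pi^1_q,\pi^2_u),\qquad S(u,q)=-G_{(q+3u)/4}(\pi^2_q,\pi^1_u).$$
The pairs $(\pi^1_q,\pi^2_u)$ and $(\pi^2_q,\pi^1_u)$ have the same law, so
$$\bE[S(q,u)+S(u,q)]=\frac{u-q}2\,\bE\big[P(\pi^1_q-\pi^2_u)^+\big].$$
The weights $\frac16|i-j|^{-3/2}$, $i\ne j$, sum to less than 1, and $S(q_j,q_j)=0$. Hence $\max_uS(q_j,u)\ge\frac16\sum_{i\ne j}|i-j|^{-3/2}S(q_j,q_i)$. Using $q_j-q_i\ge(j-i)\Delta$, we obtain
\begin{align}\label{eqn:gain}
\sum_j\bE\big[\max_uS(q_j,u)\big]\ge\frac\Delta{12}V,\qquad\text{where } V=\sum_{i<j}\frac{\bE[P(\pi^1_i-\pi^2_j)^+]}{\sqrt{j-i}}.
\end{align}

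\paragraph{Turning the gain into a margin.}
For a context $x$ and a level $s\in[0,1]$, let $b_i=\bI(\pi^2_i(x)>s)$. Let $\tau\in\{0,\ldots,J\}$ be the smallest maximizer of $\sum_{i\le\tau}(1-2b_i)$. Define
$$\bar b_j=\bI(j>\tau),\qquad\nu_j=\begin{cases}\tau-j,&j\le\tau,\\ j-1-\tau,&j>\tau.\end{cases}$$
These functions of $(x,s)$ depend only on the second part of the data. Let $C_{j,s}(\pi)=\{x:\bI(\pi(x)>s)\ne\bar b_j(x,s)\}$.

If $j\le\tau$, then by maximality at least half of the $\nu_j$ indices $i\in(j,\tau]$ have $b_i=0$. If $j>\tau$, then at least half of the $\nu_j$ indices $i\in(\tau,j)$ have $b_i=1$. All these indices satisfy $|i-j|\le\nu_j$. So for $x\in C_{j,s}(\pi^1_j)$,
$$\frac{\sqrt{\nu_j}}2\le\sum_{i>j}\frac{\bI(\pi^2_i(x)\le s<\pi^1_j(x))}{\sqrt{i-j}}+\sum_{i<j}\frac{\bI(\pi^1_j(x)\le s<\pi^2_i(x))}{\sqrt{j-i}}.$$
Integrate over $x$ and $s$, take expectations, and sum over $j$. By symmetry of the two parts, each sum on the right contributes $V$. Thus
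\begin{align}\label{eqn:margin}
\sum_j\bE\int_0^1P\big[\sqrt{\nu_j}\,\bI_{C_{j,s}(\pi^1_j)}\big]ds\le4V.
\end{align}

\paragraph{Localizing the estimation error.}
Condition on the second part, and let $P_m$ be the empirical measure of the first. Put $\xi_{j,s}=(1-2\bar b_j)(\bI(z\le s)-q_j)$. By~\eqref{eqn:levels}, the loss of $\pi$ at $q_j$ equals $\int_0^1\xi_{j,s}\bI_{C_{j,s}(\pi)}ds$ plus a term that does not depend on $\pi$. Compare $\pi^1_j$ with a fixed policy in $\Pi$, whose sampling error has mean zero, and take the supremum over that policy. This gives
$$\bE[R_{q_j}(\pi^1_j)]\le\frac1n+\bE\int_0^1(P-P_m)\big(\xi_{j,s}\bI_{C_{j,s}(\pi^1_j)}\big)ds.$$
In view of \eqref{eqn:select}, \eqref{eqn:gain} and \eqref{eqn:margin}, inequality~\eqref{eqn:master} follows if we show, for each $s$ and each realization of the second part, that
\begin{align}\label{eqn:goal}
\sum_j\bE\sup_{\pi\in\Pi}\Big[(P-P_m)\big(\xi_{j,s}\bI_{C_{j,s}(\pi)}\big)-\frac\Delta{48}P\big[\sqrt{\nu_j}\,\bI_{C_{j,s}(\pi)}\big]\Big]\le K\Big(\sqrt{\frac{Jd}m}+\frac{Jd}{m\Delta}\Big).
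\end{align}

The sets $C_{j,s}(\pi)$ are symmetric differences of $\{\pi>s\}$ with a fixed set, so they have VC dimension at most $d$. Split the contexts into shells $E_{j,0}=\{\nu_j=0\}$ and $E_{j,l}=\{4^{l-1}\le\nu_j<4^l\}$ for $l\ge1$, and bound each supremum by the sum of the suprema over shells. At each context at most $2\cdot4^l$ indices $j$ have $\nu_j<4^l$, so $\sum_jP(E_{j,l})\le2\cdot4^l$.

By the first bound of Lemma~\ref{lem:local} and Cauchy--Schwarz, the shells with $l=0$ contribute at most $K(\sqrt{Jd/m}+Jd/m)$. For $l\ge1$, on $E_{j,l}$ we have $\Delta\sqrt{\nu_j}/48\ge\lambda_l:=2^l\Delta/96$. If the shell is nonempty, then $4^{l-1}\le J\le2/\Delta$, so $\lambda_l\le1$. Put $y=m\Delta^2/(Jd)$. By the second bound of Lemma~\ref{lem:local} and concavity, the shells at level $l$ contribute at most
$$\frac{KJd}{m\lambda_l}\left(1+\Big(\frac{2\cdot4^lm\lambda_l^2}{Jd}\Big)^{1/8}\right)\le\frac{KJd}{m\Delta}\big(2^{-l}+2^{-l/2}y^{1/8}\big).$$
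Summing over $l$ and using $y^{1/8}\le1+\sqrt y$ proves~\eqref{eqn:goal}, and hence~\eqref{eqn:master}.

\paragraph{The two consequences.}
The grids $(\theta+\Delta\mathbb Z)\cap[0,1]$, for $\theta\in[0,\Delta)$, partition $[0,1]$. For part 1, apply~\eqref{eqn:master} to the points of one grid that have positive expected regret. Their expected regrets sum to at most $K(\sqrt{d/(n\Delta)}+d/(n\Delta^2))\le K\Delta$. Integrating over $\theta$ gives $K\Delta^2$.

For part 2, if $2K_1d/(nr)>1$ then $d^2/(n^2r^3)\ge(2K_1)^{-3}$ and the claim is trivial. Otherwise, apply~\eqref{eqn:master} to the $J$ points of one grid with expected regret above $r$. This gives $r\le K_1\sqrt{d/(nJ)}+r/2$, so $J\le4K_1^2d/(nr^2)$. Multiplying by $\Delta$ completes the proof.
\end{proof}

\section{Lower Bounds}

All our lower bounds are for Newsvendor and allow randomized algorithms. We use two standard facts. First, if $Z\in\{0,1\}$ and $\eta(x)=\Pr[Z=0\mid X=x]$, then $L_q(g)=P[g(\eta-q)]$. When the infimum over $\Pi$ equals the infimum over all policies, this gives
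\begin{align}\label{eqn:binary}
R_q(g)=P\big[\,|\eta-q|\cdot|g-\bI(\eta\le q)|\,\big].
\end{align}
Second, take two such distributions with the same law of $X$ and with $\eta,\eta'\in[\frac14,\frac34]$. The Kullback--Leibler (KL) divergence between their $n$-sample laws is at most $\frac{16}3nP(\eta-\eta')^2$. Whenever two sample laws have KL divergence at most $1/2$, their total variation distance is at most $1/2$ by Pinsker's inequality. Then, for nonnegative functions $f,f'$ of the algorithm's output at a common quantile,
\begin{align}\label{eqn:lecam}
f+f'\ge a\quad\Longrightarrow\quad\bE[f]+\bE'[f']\ge a/2.
\end{align}

We first show that Theorem~\ref{thm:exp} is tight. The construction is a hypercube of the kind used for monotone estimation \citep{Bir}.

\begin{theorem}\label{thm:low}
For each $d$ there is a class of pseudo-dimension $d$ with the following property. Fix an integer $1\le J\le(n/d)^{1/3}$ and let $r=\frac1{128}\sqrt{d/(nJ)}$. For any algorithm there is a distribution under which regret is always nonnegative, and expected regret is at least $r$ on a set of quantiles of measure at least
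$$\frac1{56}J^{3/2}\sqrt{\frac dn}=\Omega\left(\frac{d^2}{n^2r^3}\right).$$
For the largest $J$, the expected regret averaged over $q$ is $\Omega((d/n)^{2/3})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Contexts are pairs $(i,j)\in[d]\times\mathbb N$, and policies are $\pi(i,j)=\bI(j\le\theta_i)$ for integers $\theta_i\ge0$. Let $X$ be uniform on $[d]\times[J]$. Put $s=\frac18\sqrt{dJ/n}$ and $q_j=\frac14+(4j-2)s$. For $\omega\in\{\pm1\}^{d\times J}$, set $\eta(i,j)=q_j+s\omega_{ij}$. Since $8sJ\le1$, we have $\eta\in[\frac14,\frac34]$. Also $\eta$ increases in $j$, so~\eqref{eqn:binary} applies.

For $|q-q_j|\le s/2$, the output $g$ satisfies
$$\bE[R_q(g)]\ge\frac s{2J}\Phi(\omega,q),\qquad\text{where }\Phi(\omega,q)=\frac1d\sum_i\bE\big|g(i,j)-\bI(\omega_{ij}=-1)\big|\in[0,1].$$
Flipping one sign gives KL divergence at most $\frac{16}3\cdot\frac{4ns^2}{dJ}=\frac13$. By~\eqref{eqn:lecam}, the average of $\Phi(\omega,q)$ over $\omega$ is at least $1/4$. Thus $\Phi\ge1/8$ on at least a $1/7$ fraction of the pairs $(\omega,q)$. The quantiles considered have total measure $Js$. So for some $\omega$, the expected regret is at least $s/(16J)=r$ on a set of measure at least $Js/7$.
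\end{proof}

Next we show that the algorithm must leave $\Pi$. The class used is convex, so the bound also covers regularized and bagged versions of SAA.

\begin{theorem}\label{thm:proper}
Let $n\ge d$, and let $\Pi$ consist of the affine policies $\theta_0+\langle\theta,x\rangle$ that take values in $[0,1]$ on the contexts $\{0,\pm\be_1,\ldots,\pm\be_d\}$. For any algorithm whose output lies in $\Pi$, there is a distribution under which its expected regret is at least $\frac1{128}\sqrt{d/n}$ on a set of quantiles of measure at least $1/14$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Let $s=\frac18\sqrt{d/n}$ and $\omega\in\{\pm1\}^d$. With probability $1/2$, let $X=0$ and $Z=1/2$. Otherwise let $X$ be uniform on the remaining contexts, with binary demand and $\eta(\pm\be_i)=\frac12\mp s\omega_i$. The loss of an affine policy is
$$\frac12\Big[(\theta_0-\tfrac12)^++(\tfrac12-2q)\theta_0\Big]-\frac s{2d}\sum_i\omega_i\theta_i.$$
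For $q\in[\frac14,\frac34]$, the bracket is minimized at $\theta_0=\frac12$. Comparing with the policy $\theta_0=\frac12$, $\theta=\omega/2$ shows that regret is at least $\frac s2\cdot\frac1d\sum_i(\frac12-\omega_i\theta_i)$. Each summand lies in $[0,1]$, because feasibility forces $|\theta_i|\le\frac12$.

Flipping $\omega_i$ gives KL divergence at most $\frac{16}3\cdot\frac{4ns^2}{2d}=\frac16$. As in the previous proof, for some $\omega$ the expected average of the summands is at least $1/8$ on a $1/7$ fraction of $[\frac14,\frac34]$.
\end{proof}

The distributions above change with $n$, as do those in the lower bounds of \citet{CM}. Our last result uses one distribution for all $n$, in the spirit of \citet{AL}. It shows that both dimensions in Corollary~\ref{cor:dim} are exact.

\begin{theorem}\label{thm:fixed}
Fix any algorithm.
\begin{enumerate}
\item Let $\Pi$ be the threshold policies $\bI(x<a)$ on $[0,1)$. For each $\beta\in(2,\infty)$, there is a distribution whose $\beta$-slow quantiles have Hausdorff dimension at least $2/\beta$.
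\item Without contexts, for each $\beta\in(0,\infty)$, there is a demand distribution on $[0,1]$ whose $\beta$-slow quantiles have Hausdorff dimension at least $1/(\beta+1)$.
\end{enumerate}
\end{theorem}

The set of $\beta$-slow quantiles grows as $\beta$ decreases. So for $\beta\le2$, part 1 shows that the supremum of its dimension over distributions is 1.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\gamma\in(0,1)$ be the claimed dimension. Choose a multiple $b$ of 8 so large that $\theta:=b^{-1/\gamma}\le\frac1{4b}$.

\paragraph{A family of Cantor sets.}
Write $x\in[0,1)$ in base $b$ with digits $x_1,x_2,\ldots$, using terminating expansions where possible. Given a bit $\omega_v$ for each finite word $v$, define
$$\eta_\omega(x)=\frac14+\frac14\sum_{m\ge0}\theta^m\Big(\frac{x_{m+1}}b+\frac{\omega_{x_1\ldots x_m}}2\Big).$$
The terms from index $m$ onward contribute between 0 and $\theta^m/2$. In particular $\eta_\omega\in[\frac14,\frac34]$. If $x,x'$ first differ in digit $m+1$, with $x'_{m+1}-x_{m+1}=l\ge1$, then
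\begin{align}\label{eqn:sep}
\eta_\omega(x')-\eta_\omega(x)\ge\frac{\theta^ml}{4b}-\frac{\theta^{m+1}}2\ge\frac{\theta^ml}{8b}.
\end{align}
So $\eta_\omega$ is increasing. It is also right-continuous, by the bound on the tail terms.

Let $U$ be uniform on $[0,1)$. By~\eqref{eqn:sep}, an interval shorter than $\theta^{m-1}/(8b)$ contains $\eta_\omega(U)$ with probability at most $b^{-m}=\theta^{\gamma m}$. Hence an interval of length $t$ has probability at most $(8bt)^\gamma$. Summing over covers, any set that contains $\eta_\omega(U)$ with positive probability has Hausdorff dimension at least $\gamma$.

\paragraph{Part 1.}
Let $X$ be uniform, with binary demand given by $\eta_\omega$, so that~\eqref{eqn:binary} applies. Draw the bits $\omega_v$ uniformly and independently of each other and of $U$. Set $q=\eta_\omega(U)$.

Fix $m\ge1$, and write $v=U_1\ldots U_m$ and $j=U_{m+1}$. The event $\{\omega_v=0,\ j\ge b/2\}$ has probability $1/4$. On this event, define $(\omega',U')$ by setting $\omega'_v=1$, replacing digit $m+1$ of $U$ by $j'=j-b/2$, and exchanging the bits $\omega_{vjy}$ and $\omega_{vj'y}$ for every word $y$, including the empty one. This is a measure-preserving bijection onto a disjoint event, and $\eta_{\omega'}(U')=q$.

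The functions $\eta_\omega$ and $\eta_{\omega'}$ differ only on contexts that begin with $v$, and there by at most $\theta^m/2$. With $n_m=\lfloor b^m\theta^{-2m}/4\rfloor$ samples, the KL divergence is therefore at most $1/3$.

Consider the contexts that begin with $vi$, where $j-\frac{3b}8\le i<j-\frac b8$. They have mass $b^{-m}/4$. By~\eqref{eqn:sep}, they satisfy $\eta_\omega\le q-\theta^m/64$ and $\eta_{\omega'}\ge q+\theta^m/64$. By~\eqref{eqn:binary}, the two regrets of any policy at $q$ sum to at least $(\theta/b)^m/256$. By~\eqref{eqn:lecam}, one of the two expected regrets is at least $(\theta/b)^m/1024$.

Thus, for each $m$, the expected regret at $q$ with $n_m$ samples is at least $(\theta/b)^m/1024$ with probability at least $1/4$ over $(\omega,U)$. By the reverse Fatou lemma, this happens for infinitely many $m$ with probability at least $1/4$. By Fubini's theorem, the same is true over $U$ alone for some fixed $\omega$. Since $\theta=b^{-\beta/2}$, we have $n_m\sim b^{m(\beta+1)}/4$ and $(\theta/b)^m=b^{-m(\beta+2)/2}$. So for this $\omega$, the quantile $\eta_\omega(U)$ is $\beta$-slow with positive probability, which proves part 1.

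\paragraph{Part 2.}
Set all bits to zero, and call the resulting function $\eta_0$. It takes values in $[\frac14,\frac12]$. For $u\in[0,\frac18]$, let demand have CDF $F_u=\eta_0+u$ on $[0,1)$, with $F_u(1)=1$. These distributions differ only in their atoms at 0 and 1, each of mass at least $1/4$. The KL divergence between the $n$-sample laws for $u$ and $u'$ is therefore at most $8n(u-u')^2$. By~\eqref{eqn:levels}, the regret of an order $a$ is given by~\eqref{eqn:binary} with $\eta=F_u$, $g=\bI(x<a)$, and $x$ uniform.

Draw $u$ uniformly and independently of $U$, and set $q=F_u(U)$. The event $\{u\le\frac1{16},\ U_{m+1}\ge b/2\}$ has probability $1/4$. On it, decrease $U_{m+1}$ by $b/2$ and increase $u$ by $\theta^m/8$. This is again a measure-preserving bijection onto a disjoint event, and it preserves $q$. With $n_m=\lfloor\theta^{-2m}\rfloor$ samples, the KL divergence is at most $1/8$.

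The same set of points $x$ as in part 1 shows that one of the two expected regrets is at least $(\theta/b)^m/1024$. Now $(\theta/b)^m=\theta^{m(1+\gamma)}\sim n_m^{-(1+\gamma)/2}$, and $\frac{1+\gamma}2=\frac{\beta+2}{2\beta+2}$. As before, for some fixed $u$ the quantile $\eta_0(U)+u$ is $\beta$-slow with positive probability.
\end{proof}

\section{Conclusion}

We have shown that in contextual stochastic optimization with a Lipschitz loss and a finite-dimensional policy class, no distribution is hard at many prices. For Newsvendor we determine how many, both in measure at each sample size and in Hausdorff dimension along the spectrum of \citet{CM}. The typical rate with contexts is $(d/n)^{2/3}$, and splicing two policies is enough to attain it.

Our results concern additive regret and bounded actions, and they do not certify that a given price is typical. For vector actions, we leave open the optimal dependence on $k$ and whether a few ordinary SAA calls can replace the search over splices.

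\begin{thebibliography}{99}\small

\bibitem[Antos and Lugosi(1998)]{AL} A.~Antos and G.~Lugosi. Strong minimax lower bounds for learning. \textit{Machine Learning}, 30, 1998.

\bibitem[Audibert(2007)]{Aud} J.-Y.~Audibert. Progressive mixture rules are deviation suboptimal. In \textit{NeurIPS}, 2007.

\bibitem[Ban and Rudin(2019)]{BR} G.-Y.~Ban and C.~Rudin. The big data newsvendor: Practical insights from machine learning. \textit{Operations Research}, 67(1), 2019.

\bibitem[Beier and V\"ocking(2006)]{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \textit{SIAM Journal on Computing}, 35(4), 2006.

\bibitem[Birg\'e(1987)]{Bir} L.~Birg\'e. Estimating a density under order restrictions: Nonasymptotic minimax risk. \textit{Annals of Statistics}, 15(3), 1987.

\bibitem[Bousquet and Zhivotovskiy(2019)]{BZ} O.~Bousquet and N.~Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.

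\bibitem[Chen and Ma(2024)]{CM} Z.~Chen and W.~Ma. Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505, 2024.

\bibitem[Chernozhukov et~al.(2010)]{CFG} V.~Chernozhukov, I.~Fern\'andez-Val, and A.~Galichon. Quantile and probability curves without crossing. \textit{Econometrica}, 78(3), 2010.

\bibitem[Chernozhukov et~al.(2014)]{CCK} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximation of suprema of empirical processes. \textit{Annals of Statistics}, 42(4), 2014.

\bibitem[Drusvyatskiy et~al.(2016)]{DIL} D.~Drusvyatskiy, A.~D.~Ioffe, and A.~S.~Lewis. Generic minimizing behavior in semialgebraic optimization. \textit{SIAM Journal on Optimization}, 26(1), 2016.

\bibitem[Gibbs and Tibshirani(2025)]{GT} I.~Gibbs and R.~J.~Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

\bibitem[Hanneke and Moran(2026)]{HM} S.~Hanneke and S.~Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

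\bibitem[Haussler(1995)]{Hau} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \textit{Journal of Combinatorial Theory, Series A}, 69(2), 1995.

\bibitem[Hu et~al.(2022)]{HKM} Y.~Hu, N.~Kallus, and X.~Mao. Fast rates for contextual linear optimization. \textit{Management Science}, 68(6), 2022.

\bibitem[Koltchinskii(2006)]{Kol} V.~Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. \textit{Annals of Statistics}, 34(6), 2006.

\bibitem[Levi et~al.(2007)]{LRS} R.~Levi, R.~O.~Roundy, and D.~B.~Shmoys. Provably near-optimal sampling-based policies for stochastic inventory control models. \textit{Mathematics of Operations Research}, 32(4), 2007.

\bibitem[Liu et~al.(2026)]{LLR} J.~Liu, H.~Luo, and L.~J.~Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.

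\bibitem[Massart and N\'ed\'elec(2006)]{MN} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \textit{Annals of Statistics}, 34(5), 2006.

\bibitem[Mathiasen et~al.(2026)]{MQZ} M.~E.~Mathiasen, J.~Qian, and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

\bibitem[Maurer and Pontil(2009)]{MP} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. In \textit{COLT}, 2009.

\bibitem[Okoroafor et~al.(2025)]{OKK} P.~Okoroafor, R.~Kleinberg, and M.~P.~Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

\bibitem[Tsybakov(2004)]{Tsy} A.~B.~Tsybakov. Optimal aggregation of classifiers in statistical learning. \textit{Annals of Statistics}, 32(1), 2004.

\bibitem[van der Vaart and Wellner(1996)]{VW} A.~W.~van der Vaart and J.~A.~Wellner. \textit{Weak Convergence and Empirical Processes}. Springer, 1996.

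\bibitem[Xie et~al.(2024)]{XMX} Y.~Xie, W.~Ma, and L.~Xin. VC theory for inventory policies. arXiv:2404.11509, 2024.

\bibitem[Yang and Yuan(2026)]{YY} H.~Yang and M.~Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

\end{thebibliography}

\appendix
\section{Proofs of the Deviation Bounds}\label{apx}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
We use \citet[Thm.~6]{MP}, which states the following. Let $n\ge16$, and suppose that a class of $[0,1]$-valued functions has a sup-norm $\frac1n$-cover of size at most $\mathcal N$ on every set of $2n$ points. Put $\Lambda=\log(10\mathcal N/\delta)$. Then with probability at least $1-\delta$, every $f$ in the class satisfies
$$Pf-P_nf\le\sqrt{\frac{18V_n(f)\Lambda}n}+\frac{15\Lambda}{n-1},$$
where $V_n(f)$ is the sample variance.

Since $\kappa\le1$, we have $n\ge16$ for large $K_0$. Apply the result to $(1+f)/2$, where $f$ ranges over
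$$\ell(g(x),z)-\ell(g'(x),z),\qquad g_i(x)-g'_i(x),\qquad\pm\|g(x)-g'(x)\|^2,$$
for $g,g'\in\Pi_2$ and $i\le k$. This family is closed under negation and has $\mathcal N\le(k+3)(Kn^2)^{2d}$. For large $K_0$, with $\kappa_0=\kappa/4$, we obtain $|Pf-P_nf|\le\sqrt{\kappa_0P_nf^2}+\kappa_0$ for all these $f$.

The base loss and the price term each contribute at most $\sqrt{\kappa_0P_n\|g-g'\|^2}+\kappa_0$, by the Lipschitz condition and by Cauchy--Schwarz over coordinates respectively. This proves the first claim. For $f=\|g-g'\|^2$ we have $P_nf^2\le P_nf$, so $|Pf-P_nf|\le\sqrt{\kappa_0P_nf}+\kappa_0$. This implies $|\sqrt{Pf}-\sqrt{P_nf}|\le2\sqrt{\kappa_0}=\sqrt\kappa$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Assume $p>0$. For $0<u\le p$, let $W(u)$ be the supremum of $|(P-P_m)(\xi\bI_{C\cap E})|$ over sets with $P(C\cap E)\le u$, or 0 if there are none.

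These functions have envelope $\bI_E$. By \citet{Hau}, for every probability measure $Q$ and $\eps\in(0,1]$, they have an $L^2(Q)$-cover of radius $\eps\sqrt{Q(E)}$ and size at most $(K/\eps)^{2d}$. Under this condition, \citet[Cor.~5.1]{CCK} gives
\begin{align}\label{eqn:maximal}
\bE[W(u)]\le K\left(\sqrt{\frac{ud\log(ep/u)}m}+\frac{d\log(ep/u)}m\right).
\end{align}
The same bound holds for $(\bE[W(u)^2])^{1/2}$, which is at most $K(\bE[W(u)]+1/m)$ by \citet[Thm.~2.14.5]{VW}. Taking $u=p$ proves the first claim.

For the second claim, put $u_0=d/(m\lambda^2)$. If $p\le u_0$, it follows from the first. Otherwise let $\Lambda=\log(ep/u_0)$ and $u_i=\min\{2^iu_0,p\}$ for $1\le i\le\lceil\log_2(p/u_0)\rceil$. Grouping sets according to $P(C\cap E)$, the supremum is at most
$$W(u_0)+\sum_i\big(W(u_i)-\lambda u_i/2\big)^+\le W(u_0)+\sum_i\frac{W(u_i)^2}{2\lambda u_i}.$$
By~\eqref{eqn:maximal} and its second-moment version, each of these $O(\Lambda)$ terms has expectation at most $Kd\Lambda^2/(m\lambda)$. The claim follows because $\Lambda^3\le K(p/u_0)^{1/8}$.
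\end{proof}

\end{document}
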